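# On the global order of multipoint root-solvers with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the R-order of a multipoint method with memory, a local quantity, also governs the iteration far from the zero. We consider the largest zero of a polynomial with only real zeros, with both starting nodes anywhere to its right. For the Kung–Traub $n$-point family, with the self-correcting parameter computed by the secant rule or by inverse interpolation, the answer is positive. The iterates decrease to the zero, and the recurrences that determine the local order give explicit, degree-free residual bounds from the first iteration on. Among such polynomials of degree $d$, the exact worst case is $x^d$. The worst-case residual reduction per function evaluation tends, as $n\to\infty$, to the root of an explicit $q$-product equation. The Zheng–Li–Huang family has the same local orders. It satisfies the same degree-free bounds for $n\le2$, but violates them for every $n\ge3$.

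*MSC:* 65H05, 65H04

*Keywords:* Multipoint methods with memory; Global convergence; Inverse interpolation; Real-rooted polynomials; Pick functions

## 1. Introduction

Kung and Traub [2] and Zheng, Li and Huang [3] constructed derivative free $n$-point families of order $2^n$ with $n+1$ function evaluations. Without memory this order is maximal, as conjectured in [2] and recently proved by Colbrook [5]. Džunić and Petković [1], extending an idea of Traub [4], raised the order of both families by correcting a free parameter in each iteration. Later work uses more parameters and longer memory, see e.g. [7].

These results assume a sufficiently close initial approximation. Under that assumption the two families have error relations of the same form, and [1] treats them together. In this paper we ask whether the orders found in [1] mean anything for a distant start, and whether the two families remain alike there.

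The classical test problem is the largest zero of a real-rooted polynomial, to which Newton's method converges monotonically from the right [8]. The closest results known to us are the following.

1. Păvăloiu and Cătinaş [9] prove monotone convergence of an eighth-order inverse interpolation method under sign conditions on derivatives.
2. Wang, Chen and Xia [10] obtain global minimax rates for a safeguarded two-point inverse Hermite method on concave functions, with constants depending on slope and smoothness bounds.
3. Shub and Smale [12] study Euler's one-point iterations through residuals and critical values, a viewpoint that we adopt.
4. Louis and Vempala [11] find the largest zero of a real-rooted polynomial of degree $d$ with $O(\log d\,\log(1/\varepsilon))$ evaluations by a different kind of method. We do not improve this count.

Our results hold for every $n$ and every length of memory. They need no safeguard, and the constants are explicit. We know of no earlier global estimate that carries the full local order of these families.

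The paper is organized as follows. Section 2 describes the methods. Section 3 introduces a class of functions, containing the real-rooted polynomials, and a scale on which inverse interpolation adds accuracies. The global estimate for the Kung–Traub family is proved in Section 4, and the worst polynomial is determined in Section 5. Section 6 deals with the Zheng–Li–Huang family. Examples are given in Section 7.

## 2. Two families with a self-correcting parameter

Let $Z$ be a set of $N$ points at which $f$ takes distinct values. We write $I(Z)=\mathcal R(0)$, where $\mathcal R$ is the polynomial of degree less than $N$ with $\mathcal R(f(z))=z$ for $z\in Z$. In both families the $k$th iteration begins with
$$y_{k,0}=x_k,\qquad y_{k,-1}=w_k=x_k+\gamma_kf(x_k),$$
and ends with $x_{k+1}=y_{k,n}$. Its *nodes* are $y_{k,-1},\dots,y_{k,n-1}$.

*Kung–Traub (K–T) family:*
$$y_{k,j}=I(y_{k,-1},y_{k,0},\dots,y_{k,j-1}),\qquad j=1,\dots,n. \tag{1}$$

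*Zheng–Li–Huang (Z–L–H) family:*
$$y_{k,j+1}=y_{k,j}-\frac{f(y_{k,j})}{N_{k,j}'(y_{k,j})},\qquad j=0,\dots,n-1, \tag{2}$$
where the polynomial $N_{k,j}$ interpolates $f$ at $y_{k,-1},\dots,y_{k,j}$.

The value $\gamma_0$ is given. A *rule* prescribes, for each $k\ge1$, the indices of a nonempty set $J_k$ of nodes of earlier iterations, and puts
$$\gamma_k=\frac{I(\{x_k\}\cup J_k)-x_k}{f(x_k)},\qquad\text{that is,}\qquad w_k=I(\{x_k\}\cup J_k). \tag{3}$$
No new function value is needed. We single out five rules:

- (I) $J_k=\{y_{k-1,j}\}$, for a fixed $j\in\{0,\dots,n-1\}$;
- (II\*) $J_k=\{y_{k-1,n-1},y_{k-1,n-2}\}$, for $n\ge2$;
- (III\*) $J_k=\{y_{k-1,n-1},y_{k-1,n-2},y_{k-1,n-3}\}$, for $n\ge2$;
- (IV) all nodes of the previous iteration;
- (V) all nodes of all earlier iterations.

Rule (I) is exactly the secant method (I) of [1]. Rules (II\*) and (III\*) use the nodes of methods (II) and (III) of [1], but interpolate the inverse function, in the spirit of [6]. Example 3 shows why we make this change.

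## 3. A scale on which accuracies add

For $v\ge0$, let $\mathcal P_v$ be the class of increasing bijections $f:[\alpha,b)\to[0,\infty)$, $b\le\infty$, whose inverse has the form
$$F(u)=\alpha+\int\frac{u}{u+s}\,d\mu(s). \tag{4}$$
Here $\mu\neq0$ is a positive measure on $[v,\infty)\setminus\{0\}$ with $\int(1+s)^{-1}d\mu<\infty$. Thus $F-\alpha$ is a complete Bernstein function [16].

It is known that inverses of real-rooted polynomials, and of related entire functions, extend to Pick functions [13–15]. We also need a growth property of the density. We obtain it by differentiating along the cut, as Pedersen does for the gamma function [14, Proposition 4.2].

**Lemma 1.** *Let $p$ have degree $d\ge2$, a positive leading coefficient and only real zeros. Let $f=p-c$ with $c\ge0$. Let $\alpha$ and $\xi$ be the largest real zeros of $f$ and $f'$, and put $v=-f(\xi)$. Then $f\in\mathcal P_v$ on $[\alpha,\infty)$, and $d\mu=h\,d\mu_*$, where $h\ge0$ is nondecreasing on $(c,\infty)$ and*
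$$d\mu_*(s)=\frac{\sin(\pi/d)}{\pi}\,\frac{(s-c)^{1/d}}{s}\,ds\qquad(s>c)$$
*is the measure belonging to $f_*(x)=x^d-c$.*

Note that $v>0$ exactly when $\alpha$ is a simple zero.

**Proof.** Let $\lambda=\lambda_1\ge\dots\ge\lambda_d$ be the zeros of $p$, and let $G$ be the inverse of $p$ on $[\xi,\infty)$. All critical values of $p$ are real by Rolle's theorem. By the monodromy theorem, $G$ therefore continues from $(p(\xi),\infty)$ to both open half-planes.

In the upper half-plane $G$ takes no real value, since $p(G(y))=y$. As $G'>0$ on $(p(\xi),\infty)$, we have $\operatorname{Im}G>0$ in that half-plane. The algebraic function $G$ has continuous boundary values, and $G(y)-\lambda=O(|y|^{1/d})$ both at $0$ and at $\infty$.

Put $m(\sigma)=\operatorname{Im}G(-\sigma+i0)\ge0$. This function vanishes for $0\le\sigma\le-p(\xi)$. Cauchy's formula for $(G(y)-\lambda)/y$, on a keyhole contour around $(-\infty,0]$, gives
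$$G(y)=\lambda+\frac1\pi\int_0^\infty\frac{y}{y+\sigma}\,\frac{m(\sigma)}{\sigma}\,d\sigma .$$
Since $F(u)=G(u+c)$, the substitution $s=\sigma+c$ yields (4) with $d\mu=m(s-c)\,ds/(\pi s)$. This measure is carried by $[v,\infty)$. For $p=x^d$ we have $m(\sigma)=\sin(\pi/d)\,\sigma^{1/d}$.

It remains to show that $m(\sigma)\sigma^{-1/d}$ is nondecreasing. Where $m(\sigma)>0$, the point $z=G(-\sigma+i0)$ is not real, so $p'(z)\ne0$. Differentiating $p(z)=-\sigma$ gives $\sigma\,dz/d\sigma=1/S$, where $S=\sum_i(z-\lambda_i)^{-1}$. By the Cauchy–Schwarz inequality,
$$\sigma m'(\sigma)=\operatorname{Im}\frac1S=m(\sigma)\,\frac{\sum_i|z-\lambda_i|^{-2}}{|S|^2}\ge\frac{m(\sigma)}d .$$
As $m$ is continuous and nonnegative, the claim follows. □

**Lemma 2.** *Let $f\in\mathcal P_v$, let $Z=\{z_1,\dots,z_N\}\subset(\alpha,b)$, and put $u_i=f(z_i)$. Then*
$$I(Z)-\alpha=\int\prod_{i=1}^N\frac{u_i}{u_i+s}\,d\mu(s). \tag{5}$$
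*In particular $I(Z)>\alpha$, and adding a point to $Z$ strictly decreases $I(Z)$. Hence $I(Z)<\min Z$ for $N\ge2$.*

**Proof.** Fix $s>0$, and let $R_s$ interpolate $u/(u+s)$ at $u_1,\dots,u_N$. The polynomial $(u+s)R_s(u)-u$ has degree at most $N$, vanishes at each $u_i$, and equals $s$ at $u=-s$. It is therefore $s\prod_i(u_i-u)/(u_i+s)$. Put $u=0$, divide by $s$ and integrate. □

We define the *accuracy* of a point $z\in(\alpha,b)$ by
$$a(z)=\log\Bigl(1+\frac v{f(z)}\Bigr)\quad(v>0),\qquad a(z)=\frac1{f(z)}\quad(v=0).$$
For $v>0$ it measures the number of correct digits near the zero. Far from the zero it is about $v/f(z)$.

**Lemma 3.** *Under the assumptions of Lemma 2,*
$$a(I(Z))\ge a(z_1)+\dots+a(z_N). \tag{6}$$
*Equality holds if $\mu$ is concentrated at the point $v>0$.*

**Proof.** The polynomial
$$Q(s)=\frac1s\Bigl(\prod_{i=1}^N\bigl(1+s/u_i\bigr)-1\Bigr) \tag{7}$$
has positive coefficients. Put $Y=1/Q(v)$. Then $a(F(Y))=\sum_i a(z_i)$, both for $v>0$ and for $v=0$. For $s\ge v$,
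$$\prod_i\frac{u_i}{u_i+s}=\frac1{1+sQ(s)}\le\frac1{1+sQ(v)}=\frac Y{Y+s},$$
with equality at $s=v$. Integration gives $I(Z)\le F(Y)$, and $a$ is decreasing. □

## 4. Global order of the Kung–Traub family with memory

Let $f\in\mathcal P_v$, and let $x_0\ne w_0$ lie in $(\alpha,b)$. Every later node has the form $I(Z)$, where $Z$ has at least two elements and contains the smallest node computed so far. By Lemma 2 and induction, all nodes are distinct and
$$\alpha<y_{k,n}<\dots<y_{k,1}<\min(x_k,w_k)\quad(k\ge0),\qquad w_k<x_k\quad(k\ge1). \tag{8}$$

We attach a weight $\theta$ to each node by
$$\theta(x_0)=1,\qquad\theta(w_0)=0,\qquad\theta(I(Z))=\sum_{z\in Z}\theta(z).$$
The weights depend only on $n$ and the rule. By Lemma 3 and induction, $a(z)\ge\theta(z)\,a(x_0)$ for every node $z$.

Write $X_k=\theta(x_k)$. From (1) we get $\theta(y_{k,j})=2^{j-1}(X_k+\theta(w_k))$ for $j\ge1$. Hence $\theta(y_{k-1,j})=2^{j-n}X_k$ for $j\geq1$, and the weights of all nodes of iteration $k-1$ add up to $X_k$. Using (3) we obtain
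$$X_0=1,\qquad X_1=2^{n-1},\qquad X_{k+1}=2^nX_k+2^{n-1}\sum_{z\in J_k}\theta(z)\quad(k\ge1). \tag{9}$$
In particular $X_k\to\infty$ for every rule. Table 1 lists the recurrences and their growth rates $r$.

**Table 1.** The recurrences (9).

| Rule | $X_{k+1}$ | $r$ |
|---|---|---|
| (I), $j=0$ | $2^nX_k+2^{n-1}X_{k-1}$ | $2^{n-1}(1+\sqrt{1+2^{1-n}})$ |
| (I), $j\ge1$ | $rX_k$ | $2^n+2^{j-1}$ |
| (II\*), $n=2$ | $5X_k+2X_{k-1}$ | $(5+\sqrt{33})/2$ |
| (II\*), $n\ge3$ | $rX_k$ | $11\cdot2^{n-3}$ |
| (III\*), $n=2$ | $rX_k$ | $6$ |
| (III\*), $n=3$ | $11X_k+4X_{k-1}$ | $(11+\sqrt{137})/2$ |
| (III\*), $n\ge4$ | $rX_k$ | $23\cdot2^{n-4}$ |
| (IV) | $rX_k$ | $3\cdot2^{n-1}$ |
| (V) | $2^nX_k+2^{n-1}(X_1+\dots+X_k)$ | larger root of $r^2-(3\cdot2^{n-1}+1)r+2^n$ |

The first seven values of $r$ are precisely the local orders in Theorems 2–4 of [1].

For rules (I)–(IV), induction gives $X_k\ge2^{n-1}r^{k-1}$. For rule (V), the second root $r'$ lies in $(0,1)$, and
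$$X_k=2^{n-1}\,\frac{(r-1)r^{k-1}+(1-r')(r')^{k-1}}{r-r'}\qquad(k\ge1).$$
In all cases, therefore, $X_k\ge2^{n-2}r^{k-1}$ and $X_k=O(r^k)$.

We next bound the errors from below when $v>0$. Let $U=\max(f(x_0),f(w_0))$, and choose $T$ with $\mu([v,T])>0$. Since $\int s^{-1}d\mu<\infty$, formula (4) shows that $F(u)-\alpha$ lies between two positive multiples of $u$ on $[0,U]$. Formula (5) then gives
$$f(I(Z))\ge\kappa\,(U+T)^{-N}\prod_iu_i\ge C^{1-N}\prod_iu_i\qquad(N\ge2)$$
for some constants $\kappa>0$ and $C>U$.

Thus $B(z)=\log(C/f(z))$ satisfies $B(I(Z))\le\sum_{z\in Z}B(z)$. In rules (I)–(V) the node $w_0$ is used only together with $x_0$. Hence $B(x_k)\le(B(x_0)+B(w_0))X_k=O(r^k)$.

We have proved the following theorem.

**Theorem 1.** *Let $f\in\mathcal P_v$, for instance a polynomial from Lemma 1. Let $n\ge1$, and let $x_0\ne w_0$ be arbitrary points of $(\alpha,b)$. Then the K–T family with any rule (3) is well defined, satisfies (8), and converges to $\alpha$. For all $k\ge1$,*
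$$f(x_k)\le\frac{v}{\bigl(1+v/f(x_0)\bigr)^{X_k}-1}\le\frac{f(x_0)}{X_k}, \tag{10}$$
*where the middle term is omitted if $v=0$.*

*For the rules of Table 1 we have $X_k\ge2^{n-2}r^{k-1}$. If in addition $v>0$, the R-order is exactly $r$: for large $k$, the quantity $-\log(x_k-\alpha)$ lies between two positive multiples of $r^k$.*

So the number $r$ has two meanings. Near a simple zero it is the order of convergence. Far from the zero, and also at a multiple zero, it is a guaranteed geometric rate of decrease of the residual. For polynomials, every $x_0>\alpha$ and every $\gamma_0>0$ are admissible.

**Remark 1.** With a fixed $\gamma>0$, the node $w_k$ may lie far to the right, and Lemma 3 guarantees only the factor $2^{n-1}$ per iteration. For $n=1$ there is then no uniform factor greater than $1$, as the computation in Section 6 shows. The self-correcting parameter keeps $w_k$ between $\alpha$ and $x_k$.

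## 5. The worst polynomial

Estimate (10) is sharp in $\mathcal P_v$ for $v>0$ (Example 1). For polynomials of given degree there is an exact majorant.

**Theorem 2.** *Let $f=p-c$ and $f_*=x^d-c$ be as in Lemma 1, and put $\alpha_*=c^{1/d}$. Apply the K–T family, with the same $n$ and the same rule, to both functions. Start from $x_0\ne w_0$ in $(\alpha,\infty)$ and from $x_0^*,w_0^*$ in $(\alpha_*,\infty)$, with $f(x_0)=f_*(x_0^*)$ and $f(w_0)=f_*(w_0^*)$. Then, for every $k$,*
$$f(x_k)\le f_*(x_k^*),\qquad\frac{x_k-\alpha}{x_0-\alpha}\le\frac{x_k^*-\alpha_*}{x_0^*-\alpha_*}.$$

**Proof.** We use a standard one-sign-change argument (cf. [17]). Suppose that $\Phi$ is integrable for both measures, that $\int\Phi\,d\mu_*=0$, and that $\Phi$ changes sign exactly once, from minus to plus, at $s_0>c$. By Lemma 1,
$$\int\Phi\,d\mu=\int\Phi(s)\,\bigl(h(s)-h(s_0)\bigr)\,d\mu_*(s)\ge0. \tag{11}$$

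For positive $u_1,\dots,u_N$ with $N\ge2$, define $Y=Y(u_1,\dots,u_N)$ by
$$\int\frac Y{Y+s}\,d\mu=\int\prod_i\frac{u_i}{u_i+s}\,d\mu,$$
and define $Y_*$ in the same way from $\mu_*$. By (5), these functions give the residual at $I(Z)$. Both increase in each variable.

The function
$$\Phi(s)=\frac{Y_*}{Y_*+s}-\prod_i\frac{u_i}{u_i+s}$$
has zero $\mu_*$-integral. It has the sign of $Q(s)-1/Y_*$, and the polynomial $Q$ from (7) is strictly increasing. Hence (11) applies and gives $Y\le Y_*$. By induction, $f(z)\le f_*(z^*)$ for every pair of corresponding nodes. This proves the first inequality.

For the second, let $k\ge1$, $u=f(x_0)$ and $u'=f_*(x_k^*)<u$. Put $\kappa=(x_k^*-\alpha_*)/(x_0^*-\alpha_*)$. The function
$$\Phi(s)=\kappa\,\frac u{u+s}-\frac{u'}{u'+s}$$
has zero $\mu_*$-integral. It changes sign once, from minus to plus, because $(u'+s)/(u+s)$ is strictly increasing. By (11), $F(u')-\alpha\le\kappa(x_0-\alpha)$. Finally, $x_k\le F(u')$ by the first inequality. □

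We now take $c=0$ and find the worst-case rate for large $n$. Put $\beta=1/d$. The function $Y_*$ is now homogeneous of degree one, and for $0<q<1$,
$$Y_*(1,q^{-1},\dots,q^{1-M})^\beta=L_M(q):=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^{\beta-1}\,ds}{\prod_{i=0}^{M-1}(1+q^is)}.$$
As $M\to\infty$, $L_M(q)$ decreases to a limit $L(q)$, which is evaluated by Ramanujan's $q$-beta integral [18]:
$$L(q)=\prod_{i=1}^\infty\frac{1-q^{\,i-\beta}}{1-q^{\,i}}.$$
The integral shows that $L$ decreases continuously from $1$ to $0$ on $(0,1)$. Hence there is a unique $q_d\in(0,1)$ with
$$\prod_{i=1}^\infty\frac{1-q_d^{\,i-1/d}}{1-q_d^{\,i}}=q_d^{1/d}. \tag{12}$$

**Theorem 3.** *Consider the K–T family with any rule (3), started as in Theorem 1.*

*(a) For each $q\in(q_d,1)$ there is a constant $C$, depending only on $d$ and $q$, such that*
$$f(x_{k+1})\le Cq^nf(x_k)\qquad(k\ge1)$$
*for all $n$ and all real-rooted $f$ of degree $d$ with positive leading coefficient.*

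*(b) For $f=x^d$ we have $f(x_k)\ge C'q_d^{(n+1)k}$, where $C'>0$ depends only on $d$, $x_0$ and $w_0$.*

*Thus the worst-case asymptotic reduction of the residual per evaluation tends to $q_d$ as $n\to\infty$.*

**Proof.** (a) Since $L(q)<q^\beta$, we can choose $M\ge2$ with $L_M(q)\le q^\beta$. List the points $x_k,w_k,y_{k,1},\dots,y_{k,n}$ as $t_0,\dots,t_{n+1}$. We claim that
$$f(t_l)\le q^{\,l-M+1}f(x_k).$$
For $l<M$ this follows from (8). Suppose it holds up to some $l\ge M-1$. Dropping all but the last $M$ nodes and using $Y\le Y_*$, we get
$$f(t_{l+1})\le q^{\,l-M+1}f(x_k)\,L_M(q)^{1/\beta}\le q^{\,l-M+2}f(x_k).$$
The claim for $l=n+1$ gives (a).

(b) List all nodes in order of evaluation as $z_0,z_1,\dots$, so that $x_k=z_{(n+1)k}$. Choose $C'$ so that $f(z_i)\ge C'q_d^{\,i}$ for $i=0,1$. Suppose this holds for all $i\le l$. Since $z_{l+1}$ is computed from a subset of $\{z_0,\dots,z_l\}$,
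$$f(z_{l+1})\ge C'q_d^{\,l}\,L_{l+1}(q_d)^{1/\beta}\ge C'q_d^{\,l+1}.\qquad\square$$

**Remark 2.** For $d=2$, Gauss's identity for triangular numbers turns (12) into $t+t^2+t^4+t^7+t^{11}+\dots=1$, where $t=\sqrt{q_2}$. This gives $q_2\approx0.317$. The first two terms alone give the familiar equation for the secant method at a double zero.

## 6. The Zheng–Li–Huang family

For $n=1$ the two families coincide. We drop the index $k$ and examine one iteration.

*The case $n=2$.* Let $f\in\mathcal P_v$, and let $u_1,u_2,u_3$ be the residuals at $x$, $w$ and $y_1=I(x,w)$. Put
$$M_i=\int\frac{s^i\,d\mu(s)}{(u_1+s)(u_2+s)(u_3+s)},\qquad i=0,1,2.$$
Since $x-y_1=u_1/f[x,w]$ and $w-y_1=u_2/f[x,w]$, the denominator in (2) equals
$$f[y_1,x]+f[y_1,w]-f[x,w]=f[x,w]\Bigl(1-\frac{u_3}{u_1}-\frac{u_3}{u_2}\Bigr).$$
From (4) we have $1/f[x,w]=F[u_1,u_2]=u_3M_1+M_2$. Formulae (5) and (4) give two expressions for the same error:
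$$y_1-\alpha=u_1u_2(u_3M_0+M_1)=u_3\bigl(u_1u_2M_0+(u_1+u_2)M_1+M_2\bigr).$$
Comparing them, we find
$$1-\frac{u_3}{u_1}-\frac{u_3}{u_2}=\frac{u_3M_2}{u_1u_2M_1}>0.$$
Substitution in (2) yields
$$y_2-\alpha=u_1u_2u_3\Bigl(M_0-\frac{M_1^2}{M_2}\Bigr). \tag{13}$$

The bracket is nonnegative by the Cauchy–Schwarz inequality. By (5), the corresponding K–T error is $u_1u_2u_3M_0$. Therefore $\alpha\le y_2<I(x,w,y_1)$, and the induction leading to (10) applies unchanged.

*The case $n\ge3$.* Take $f=x^d$ with $d\ge n+1$. Put $y_0=1$ and $\rho=1-1/d$, and let $w\to\infty$. If $P_j$ interpolates $f$ at $y_0,\dots,y_j$, the denominator in (2) is
$$D_j=P_j'(y_j)+f[y_0,\dots,y_j,w]\prod_{i<j}(y_j-y_i).$$
As long as the $y_i$ stay bounded, $P_j'(y_j)$ is bounded and $f[y_0,\dots,y_j,w]\sim w^{d-j-1}$. We show by induction that $y_j\to\rho^{\lfloor j/2\rfloor}$.

If $j=2l$, the product tends to $\prod_{i<l}(\rho^l-\rho^i)^2>0$. Hence $y_j-y_{j+1}$ is positive and $O(w^{-(d-j-1)})$, so that $y_{j+1}\to\rho^l$.

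If $j=2l+1$, the product contains the factor $y_j-y_{j-1}=O(w^{-(d-j)})$. The second term of $D_j$ is therefore $O(1/w)$. Moreover,
$$P_j'(y_j)=f'(y_j)-f[y_0,\dots,y_j,y_j]\prod_{i<j}(y_j-y_i)\to f'(\rho^l).$$
In the limit this is a Newton step, and $y_{j+1}\to\rho^{l+1}$.

Consequently $f(y_n)/f(y_0)\to\rho^{d\lfloor n/2\rfloor}$. For large $d$ this limit is close to $e^{-\lfloor n/2\rfloor}$, which exceeds $2^{1-n}=1/X_1$ for every $n\ge3$.

By homogeneity, the limit $w\to\infty$ corresponds to $x_0\to\infty$ with any fixed $\gamma_0>0$. A strict inequality at a given $x_0$ persists when $x^d$ is perturbed to a polynomial with simple real zeros. We arrive at the following dichotomy.

**Theorem 4.** *(a) Let $n\le2$, $f\in\mathcal P_v$, and $x_0\ne w_0$ in $(\alpha,b)$. Then the Z–L–H family with any rule (3) satisfies (8) and (10), until it possibly hits $\alpha$. For $n=2$, one Z–L–H iteration is strictly more accurate than one K–T iteration from the same pair of nodes.*

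*(b) For every $n\ge3$ and every $\gamma_0>0$, there are a polynomial with simple real zeros and a point $x_0>\alpha$ for which the Z–L–H family violates (10) at $k=1$.*

**Remark 3.** Part (b) refutes the estimate only. We do not decide whether the Z–L–H family with $n\ge3$ always converges in this setting.

## 7. Examples

**Example 1.** Besides the polynomials of Lemma 1, Theorem 1 covers the following functions on their increasing branches:

- $e^x-c$ and $x^\nu-c$ with $c>0$ and real $\nu>1$, where $v=c$;
- $\Gamma(x)-c$ with $c>\min_{x>0}\Gamma(x)$, where $v=c-\min_{x>0}\Gamma(x)$, by [13,14].

For $f(x)=vx/(1-x)$ on $[0,1)$, the measure $\mu$ is the unit mass at $v$, so (6) is always an equality. Letting $w_0\to1$ shows that, for each $k$, the exponent $X_k$ in (10) cannot be increased.

**Example 2.** For $v>0$, estimate (10) guarantees $f(x_k)\le\varepsilon$ as soon as
$$X_k\ge\frac{\log(1+v/\varepsilon)}{\log(1+v/f(x_0))}.$$
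Take $f(x_0)=10^6v$ and $\varepsilon=10^{-100}v$, so that the right side is about $2.3\cdot10^8$. The two-point methods with rule (I), $j=1$, have $X_k=2\cdot5^{k-1}$ and need at most $13$ iterations. The three-point K–T method with rule (II\*) has $X_k=4\cdot11^{k-1}$ and needs at most $9$. These counts hold for real-rooted polynomials of every degree.

**Example 3.** Method (II) of [1] takes $\gamma_1=-1/N_2'(x_1)$, where for $n=2$ the polynomial $N_2$ interpolates $f$ at $x_1$, $y_{0,1}$ and $x_0$. Apply the two-point K–T method to $f=x^3$, with $x_0=1$ and $w_0=t\in(0,1)$. Then
$$N_2'(x_1)=3x_1^2-(y_{0,1}-x_1)(1-x_1).$$

As $t\to1$, we have $y_{0,1}\to2/3$ and $x_1\to506/1083$, so $N_2'(x_1)$ has a positive limit. As $t\to0$, the substitution $s=t^3\sigma$ in (5) gives $y_{0,1}/t\to1$ and $x_1/t\to2/3$. Hence $N_2'(x_1)/t\to-1/3$.

It follows that $N_2'(x_1)=0$ for some $t$, and $\gamma_1$ is then undefined. The sign change persists for nearby cubics with simple real zeros. Rule (II\*) uses the same data and has the same order, and by Theorem 1 it cannot break down on these polynomials.
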